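\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cmp}{cmp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BE}{\mathcal{B}^{\mathrm{Eq}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\FK}{F^{\mathrm{KS}}}

\title{Combination improvement and\\ the Nash and Kalai-Smorodinsky bargaining solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When players bargain over linear technologies, the two-period problem is the coordinatewise product of the one-period problem with itself. Combination improvement \citep{nakamura} guarantees that no player need lose when the two periods are arbitrated together. We ask which solutions can offer this guarantee, and under which of them anyone gains. On a domain that includes non-convex problems, assume weak Pareto efficiency, strict individual rationality, scale invariance, and weak independence of irrelevant alternatives. Then a solution offering the guarantee either is the single-valued Kalai-Smorodinsky solution or maximizes a \emph{maximum} of weighted Nash products of normalized utilities. Gains occur only in the first case, which characterizes that solution without any axiom of symmetry, monotonicity, or continuity. Under anonymity, the second case reduces to the Nash solution. Finally, if a single-valued, strongly Pareto efficient, strictly individually rational solution extends the guarantee to products of two different problems, then it maximizes a weighted Nash product. This last result assumes neither independence nor invariance.
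\end{abstract}

\section{Introduction}

The solutions of \citet{nash} and \citet{ks} are joined by many intermediate ones. \citet{nakamura} showed that, on non-convex problems, a weak form of independence of irrelevant alternatives (IIA) and standard axioms yield a large class of such solutions, each built from Nash products with endogenous weights. To narrow the class, he interpreted an outcome as a profile of linear technologies, so that using $x$ and then $y$ produces the coordinatewise product $xy$. His axiom of \emph{combination improvement} says that if $x$ and $y$ are chosen for one period, then some outcome chosen for two periods gives every player at least as much as $xy$.

The axiom is a guarantee against losses, but its motivation is a gain: alternating between technologies that favor different players can be better for everyone than repeating a compromise. This suggests a question. Which arbitrators can promise that nobody loses from the freedom to switch technologies, and which of them ever deliver a gain?

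Our main theorem answers both parts under weak Pareto efficiency, strict individual rationality, scale invariance, and weak IIA. There are only two types of solutions. One is the Kalai-Smorodinsky solution in its original, single-valued form. Solutions of the other type evaluate an outcome by the largest of a family of weighted Nash products, and they never improve on $xy$. Thus a single instance of a gain identifies the Kalai-Smorodinsky solution. Its equal treatment of the players is a conclusion here. By contrast, symmetry is assumed in the non-convex characterizations of \citet{cw} and \citet{xy}, and \citet{dubra}, who does without it, obtains an asymmetric family.

Adding anonymity to the axioms of the main theorem leaves exactly two solutions, those of Nash and of Kalai and Smorodinsky. All the intermediate solutions disappear. A related argument shows that Proposition 2 of \citet{nakamura}, in the February 2025 version, needs a correction. Its axioms are stated to characterize the maximizers of a \emph{minimum} of weighted Nash products, but only the Nash solution satisfies them.

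We then let the set of technologies change between periods. For single-valued, strongly Pareto efficient, strictly individually rational solutions, the corresponding guarantee forces the maximization of one weighted Nash product. This is the conclusion that \citet{zhou} derived from IIA and scale invariance (see also \citealp{pv}). We assume neither.

Mathematically, the closest work is \citet{myerson}, since logarithms turn products of problems into Minkowski sums. On convex problems, he showed that Pareto optimality and linearity imply utilitarianism, and that Pareto optimality, concavity, and IIA imply utilitarianism or egalitarianism. The idea that a timing condition produces such a dichotomy is his. Our results are not translations of his, however. Concavity concerns arbitrary pairs of problems, whereas our main theorem combines a problem only with itself, and admits solutions with no counterpart in his theorem. Our last theorem obtains the utilitarian-type conclusion from an inequality without IIA. Both proofs rely on non-convex problems.

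Products of problems go back to \citet{binmore}, who derived two-person weighted Nash solutions from a condition requiring the solution of a product to \emph{equal} the product of the solutions. In our last theorem, that equality is a consequence. The additive version of the inequality is the superadditivity of \citet{pm}. More recently, \citet{peitler} characterized the relative utilitarian solution with a weakened IIA and, among other axioms, the requirement that randomization bring no benefit. We do not assume the analogous property for switching, but determine when it must hold.

Sections \ref{sec_problem} and \ref{sec_axioms} set out the model and the axioms. Section \ref{sec_main} states the dichotomy, and Section \ref{sec_special} treats special cases. Section \ref{sec_noiia} removes weak IIA, and Section \ref{sec_concl} concludes. The proofs are collected in the Appendix.

\section{The bargaining problem}\label{sec_problem}

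\subsection{Preliminary}

The players are $N=\{1,\dots,n\}$, where $n\ge2$, and disagreement gives each of them zero. We write $x\ge y$ if $x_i\ge y_i$ for all $i$, and $x\gg y$ if $x_i>y_i$ for all $i$. A vector $x\gg\mathbf 0$ is called \emph{positive}. Products and powers of vectors are taken coordinatewise. The vector of ones is $\one$, the $i$th unit vector is $\mathbf e_i$, and $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$ for a permutation $\pi$.

For $X\subset\R^n_+$, let $\cmp X=\{y\in\R^n_+\mid y\le x\text{ for some }x\in X\}$. We abbreviate $\cmp\{x,y,\dots\}$ to $\gen{x,y,\dots}$. A \emph{problem} is a compact set $S\subset\R^n_+$ that satisfies $S=\cmp S$ and contains a positive vector. It need not be convex. Let $\B$ be the set of problems. The ideal point $b(S)$ is given by $b_i(S)=\max_{x\in S}x_i$, and $\BE$ consists of the problems whose ideal point is a multiple of $\one$. A point $x\in S$ is \emph{Pareto optimal} if no other $y\in S$ satisfies $y\ge x$, and \emph{weakly Pareto optimal} if no $y\in S$ satisfies $y\gg x$.

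For $S,T\in\B$, a positive vector $a$, and $m\in\mathbb N$, define
\[
aS=\{ax\mid x\in S\},\quad ST=\{xy\mid x\in S,\ y\in T\},\quad S^*=SS,\quad S^m=\{x^m\mid x\in S\}.
\]
All of these are problems, and $b(ST)=b(S)b(T)$. If each player starts with one unit and $x_i$ is her gross return, then $S^2$ is what the players can reach by keeping one technology for two periods. The set $S^*$ is what they can reach if they may switch.

\subsection{Bargaining solutions}

A \emph{solution} $F$ selects a nonempty set $F(S)\subset S$ from every $S\in\B$. Let $\Delta=\{w\in\R^n_+\mid\sum_iw_i=1\}$, let $\Delta^\circ$ be the set of its positive elements, and put $P_w(x)=\prod_ix_i^{w_i}$, with $0^0=1$. For $w\in\Delta^\circ$, the \emph{weighted Nash solution} is
\[
F^w(S)=\argmax_{x\in S}P_w(x).
\]
Equal weights give the \emph{Nash solution}. The \emph{Kalai-Smorodinsky solution} is
\[
\FK(S)=\{\alpha\, b(S)\},\qquad\text{where }\alpha=\max\{t\mid t\,b(S)\in S\}.
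\]
\citet{nakamura} uses this name for the multi-valued solution $\argmax_{x\in S}\min_i x_i/b_i(S)$. The distinction matters below, so we call the latter the \emph{relative maximin solution}.

\section{Axioms for solutions}\label{sec_axioms}

We use three degrees of efficiency, and the requirement that every player benefit from agreement. Unless restricted, each axiom applies to all $S\in\B$.
\begin{description}
\item[Weak Pareto.] Every point of $F(S)$ is weakly Pareto optimal in $S$.
\item[Intermediate Pareto.] \emph{Weak Pareto} holds, and some point of $F(S)$ is Pareto optimal in $S$.
\item[Strong Pareto.] Every point of $F(S)$ is Pareto optimal in $S$.
\item[Strict Individual Rationality.] Every point of $F(S)$ is positive.
\end{description}
The next three axioms are standard.
\begin{description}
\item[Scale Invariance.] $F(aS)=aF(S)$ for every positive $a$.
\item[Anonymity.] If $S$ is invariant under all permutations of the players, then so is $F(S)$.
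\item[Continuity.] The set $\{(S,x)\mid x\in F(S)\}$ is closed in $\B\times\R^n$, where $\B$ has the Hausdorff metric.
\end{description}
The last two, like \emph{intermediate Pareto}, are taken from \citet{nakamura}.
\begin{description}
\item[Weak IIA.] If $S,T\in\BE$, $T\subset S$, and $F(S)$ meets $T$, then $F(T)=F(S)\cap T$.
\item[Combination Improvement.] If $S\in\BE$ and $x,y\in F(S)$, then $z\ge xy$ for some $z\in F(S^*)$.
\end{description}
By \emph{IIA} we mean the first of these conditions with $\B$ in place of $\BE$.

An example shows what \emph{combination improvement} demands. Let
\begin{equation}\label{eq_example}
p=(\tfrac12,1,\dots,1),\qquad q=(1,\tfrac12,\dots,\tfrac12),\qquad S=\gen{p,q}.
\end{equation}
The Kalai-Smorodinsky solution chooses $\frac12\one$ in $S$, and repeating this choice yields $\frac14\one$. In $S^*$ it chooses $pq=\frac12\one$, so every player gains. The relative maximin solution also chooses $p$ in $S$, but chooses only $pq$ in $S^*$. Since $pq\not\ge p^2$, it violates the axiom.

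\section{A general dichotomy theorem}\label{sec_main}

For a nonempty compact convex set $W\subset\Delta^\circ$, let $V_W(x)=\max_{w\in W}P_w(x)$. Our main result determines, up to tie-breaking, the solutions that satisfy \emph{combination improvement} and four basic axioms.

\begin{theorem}\label{thm_main}
Suppose that $F$ satisfies \emph{weak Pareto}, \emph{strict individual rationality}, \emph{scale invariance}, \emph{weak IIA}, and \emph{combination improvement}. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] $F=\FK$;
\item[(ii)] there is a nonempty compact convex set $W\subset\Delta^\circ$ such that for all $S\in\B$,
\begin{equation}\label{eq_maxmax}
F(S)\subset\argmax_{x\in S}\ \max_{w\in W}\ \prod_{i\in N}\Bigl(\frac{x_i}{b_i(S)}\Bigr)^{w_i}.
\end{equation}
\end{enumerate}
Conversely, $\FK$ satisfies the five axioms. For every such $W$, so does the solution that selects the lexicographically largest maximizer in \eqref{eq_maxmax}.\footnote{The lexicographic order compares $x_1$ first, then $x_2$, and so on. It is preserved under multiplication by a positive vector.}
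\end{theorem}

An arbitrator of type (ii) evaluates each outcome with the weights most favorable to it. Since $V_W(xy)\le\max\{V_W(x^2),V_W(y^2)\}$, she never ranks switching above the better of the two commitments.

The reason for the dichotomy is as follows. Suppose that the arbitrator sometimes chooses an unequal outcome $r$, and also values switching between some technologies $y$ and $z$. We can move $y$ and $z$ close to equality, and slightly below $r$ in her ranking, while preserving the value of switching. She then chooses $r$ for one period, but ranks $yz$ above $r^2$ for two. The player whom $r$ favors loses. Hence she must either never choose an unequal outcome or never value switching.

To separate the two cases, we ask for a gain in just one problem.
\begin{description}
\item[Nontrivial Improvement.] There are $S\in\BE$, $x,y\in F(S)$, and $z\in F(S^*)$ with $z\ge xy$ and $z\ne xy$.
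\end{description}

\begin{corollary}\label{cor_ks}
A solution satisfies the five axioms of Theorem \ref{thm_main} and \emph{nontrivial improvement} if and only if it is the Kalai-Smorodinsky solution.
\end{corollary}

None of the five axioms can be removed from Theorem \ref{thm_main}. Each of the following solutions is of neither type and violates only the axiom indicated: all positive points of $S$ (\emph{weak Pareto}); the point $b_1(S)\mathbf e_1$ (\emph{strict individual rationality}); the largest multiple of $\one$ in $S$ (\emph{scale invariance}); all positive weakly Pareto optimal points (\emph{weak IIA}); the relative maximin solution (\emph{combination improvement}).

\section{Special cases}\label{sec_special}

\subsection{Anonymity or continuity}

Either of the two remaining standard axioms reduces $W$ to a point and removes the freedom in tie-breaking.

\begin{proposition}\label{prop_two}
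Let $F$ be a solution.
\begin{enumerate}
\item[(a)] $F$ satisfies the five axioms of Theorem \ref{thm_main} and \emph{anonymity} if and only if it is the Nash solution or the Kalai-Smorodinsky solution.
\item[(b)] $F$ satisfies the five axioms of Theorem \ref{thm_main} and \emph{continuity} if and only if it is a weighted Nash solution or the Kalai-Smorodinsky solution.
\end{enumerate}
\end{proposition}

Part (b) allows arbitrary positive weights on the Nash side, but no asymmetry on the Kalai-Smorodinsky side.

\subsection{Intermediate Pareto}

By example \eqref{eq_example}, $\FK$ violates \emph{intermediate Pareto}. Under that axiom and \emph{anonymity}, \emph{strict individual rationality} is no longer needed.

\begin{proposition}\label{prop_nash}
A solution satisfies \emph{intermediate Pareto}, \emph{scale invariance}, \emph{anonymity}, \emph{weak IIA}, and \emph{combination improvement} if and only if it is the Nash solution.
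\end{proposition}

Proposition 2 of \citet{nakamura} adds \emph{continuity} and \emph{independence of timing}, which requires that $x\in F(S)$ if and only if $x^m\in F(S^m)$. It states that these seven axioms characterize the solutions that maximize $\min_{w\in W}P_w$ over normalized utilities, for nonempty closed convex $W\subset\Delta$. Only the necessity of this form is proved there. Proposition \ref{prop_nash} shows that sufficiency fails for every member of the class other than the Nash solution.\footnote{Nakamura's domain also contains sets $S$ with no positive vector. This does not affect the conclusion. For $x$ in such a set, $x+\varepsilon\one$ is the Nash outcome of $S\cup\gen{x+\varepsilon\one}$. Hence \emph{continuity} gives $F(S)=S$, which is what the Nash solution prescribes there.}

These solutions do have the property that motivated the axiom: if $S\in\BE$ and $x,y\in F(S)$, then $xy\in F(S^2\cup\gen{xy})$. In other words, the \emph{arbitrator} finds switching at least as good as commitment. \emph{Combination improvement} instead protects every \emph{player}, including when $x=y$.

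\section{Changing technologies without weak IIA}\label{sec_noiia}

Suppose now that different technologies may be available in the two periods. In this section we consider single-valued solutions, and write $f(S)$ for the chosen point.
\begin{description}
\item[Strong Combination Improvement.] $f(ST)\ge f(S)f(T)$ for all $S,T\in\B$.
\end{description}

\begin{theorem}\label{thm_noiia}
A single-valued solution $f$ satisfies \emph{strong Pareto}, \emph{strict individual rationality}, and \emph{strong combination improvement} if and only if there is $w\in\Delta^\circ$ such that for all $S,T\in\B$,
\[
f(S)\in F^w(S)\qquad\text{and}\qquad f(ST)=f(S)f(T).
\]
Such a solution exists for every $w\in\Delta^\circ$.
\end{theorem}

Thus, under these axioms, arbitrating the periods together never produces a gain. The proof cannot use revealed preference, since IIA is absent. It rests on the fact that multiplying a problem by enough copies of its logarithmic convex hull erases its non-convexity. This ties together the choices in all problems that have the same hull.

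\emph{Strong Pareto} cannot be replaced by \emph{weak Pareto}, as $\FK$ shows. The case $T=S$ of the axiom is not enough, as the solutions of type (ii) show. Single-valuedness also matters: if $F(S)$ is the set of all positive Pareto optimal points, then every point of $F(S)F(T)$ lies below a point of $F(ST)$.

\section{Concluding remark}\label{sec_concl}

Under the basic axioms of Theorem \ref{thm_main}, only the Kalai-Smorodinsky solution both protects the players against losses from switching and sometimes gives them a gain. The exact form of \emph{weak IIA} is responsible for its symmetry. If IIA is imposed only between problems with the same ideal point, as in \citet{roth}, then for any positive $p$, the solution that picks the largest feasible point of the form $(t^{p_i}b_i(S))_{i\in N}$ satisfies that condition and the other four axioms. We have not classified the solutions under this weaker condition, nor the tie-breaking rules that can occur in \eqref{eq_maxmax}.

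\appendix
\section{Appendix: proofs of the results}

We first remove the normalization by the ideal point. A solution $G$ is \emph{homogeneous} if $G(\alpha S)=\alpha G(S)$ for all scalars $\alpha>0$.

\begin{lem}\label{lem_reduce}
Suppose that $F$ satisfies \emph{weak Pareto}, \emph{scale invariance}, \emph{weak IIA}, and \emph{combination improvement}, and never chooses a point on a coordinate axis. Then $F$ agrees on $\BE$ with a homogeneous solution $G$ that satisfies \emph{weak Pareto}, \emph{IIA}, and the condition in \emph{combination improvement} for all $S\in\B$. Each of \emph{strict individual rationality}, \emph{anonymity}, and \emph{continuity} holds for $G$ if it holds for $F$.
\end{lem}

\begin{proof}
For $\beta\ge\max_ib_i(S)$, let $S_\beta=S\cup\gen{\beta\mathbf e_1,\dots,\beta\mathbf e_n}\in\BE$. By assumption, $F(S_\beta)\subset S$. By \emph{weak IIA}, this set does not depend on $\beta$; call it $G(S)$. For $S\in\BE$ we can take $S_\beta=S$. \emph{Weak Pareto}, \emph{strict individual rationality}, and \emph{anonymity} pass directly to $G$. For \emph{IIA} and \emph{continuity}, use one $\beta$ for the pair, or for the convergent sequence, of problems. The other two properties follow from $(\alpha S)_{\alpha\beta}=\alpha S_\beta$ and $(S_\beta)^*=(S^*)_{\beta^2}$.
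\end{proof}

By \emph{scale invariance},
\begin{equation}\label{eq_FG}
F(S)=b(S)\,G\bigl(b(S)^{-1}S\bigr)\qquad\text{for all }S\in\B.
\end{equation}
We next use the usual revealed preference construction (cf.\ \citealp{arrow,okzhou}), adapted to the possibility that $x$ is not chosen in $\gen x$. For positive $x,y$, write $x\succsim y$ if $G(\gen{x,y})$ meets $\gen x$. Call a positive $x$ \emph{admissible} if $x\in G(\gen x)$.

\begin{lem}\label{lem_order}
Let $G$ be as in Lemma \ref{lem_reduce}, let $S\in\B$, and let $x,y$ be positive.
\begin{enumerate}
\item[(a)] Suppose that $x,y\in S$ and $G(S)$ meets $\gen y$. Then $y\succsim x$. Moreover, $x\succsim y$ if and only if $G(S)$ meets $\gen x$.
\item[(b)] The relation $\succsim$ is complete, transitive, and invariant under multiplication by a positive scalar. If $x\ge y$ then $x\succsim y$, and if $x\gg y$ then $x\succ y$.
\item[(c)] If $x\in S$, then $x\in G(S)$ if and only if $x$ is admissible and $G(S)$ meets $\gen x$.
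\item[(d)] If $x,y\in G(S)$ and $xy$ is Pareto optimal in $S^*$, then $xy\in G(S^*)$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), \emph{IIA} gives $G(\gen{x,y})=G(S)\cap\gen{x,y}$, from which both statements follow. For transitivity, let $x\succsim y\succsim z$ and $T=\gen{x,y,z}$. The set $G(T)$ meets one of $\gen x,\gen y,\gen z$. Applying (a) at most twice shows that it meets $\gen x$, so $x\succsim z$. The rest of (b) follows from the definition, homogeneity, and \emph{weak Pareto}. Part (c) is \emph{IIA} for $\gen x\subset S$. Part (d) is immediate from \emph{combination improvement}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

Let $F$ satisfy the five axioms. By \emph{strict individual rationality}, Lemma \ref{lem_reduce} applies, and $G$ chooses only positive points. As in \citet{nakamura}, we measure outcomes along the diagonal. For positive $x$, let
\[
V(x)=\sup\{\alpha>0\mid x\succsim\alpha\one\}.
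\]
By Lemma \ref{lem_order}(b), $V$ is nondecreasing, $\min_ix_i\le V(x)\le\max_ix_i$, and $V(\alpha x)=\alpha V(x)$ for $\alpha>0$. If $V(x)>V(y)$, then $x\succsim\alpha\one\succ y$ for some $\alpha$. Hence, by Lemma \ref{lem_order}(a),
\begin{equation}\label{eq_max}
\text{every point of $G(S)$ maximizes $V$ over the positive points of $S$.}
\end{equation}

\begin{claim}\label{cl_three}
Let $r$ be admissible, and let $y,z$ be positive with $V(y),V(z)<V(r)$. If $\max\{y_i,z_i\}<r_i$ for some $i$, then $V(yz)\le V(r^2)$.
\end{claim}

\begin{proof}
Let $S=\gen{r,y,z}$. By \eqref{eq_max}, $G(S)\subset\gen r$, so $r\in G(S)$ by Lemma \ref{lem_order}(c). The problem $S^*$ is generated by $r^2,ry,rz,y^2,yz,z^2$, and $r^2$ has a strictly larger $i$th coordinate than the other five. Thus $r^2$ is Pareto optimal in $S^*$, and Lemma \ref{lem_order}(d) gives $r^2\in G(S^*)$. Now apply \eqref{eq_max} to $S^*$.
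\end{proof}

\begin{claim}\label{cl_square}
$V(x^2)=V(x)^2$ for all positive $x$.
\end{claim}

\begin{proof}
Suppose that $V(u)>V(v)$, and take $r\in G(\gen u)$. Then $r$ is admissible, $r\le u$, and $V(r)=V(u)$. In particular, $r\not\le v$. Claim \ref{cl_three} with $y=z=v$ gives $V(v^2)\le V(r^2)\le V(u^2)$.

Taking $(u,v)=(x,\alpha\one)$ gives $V(x^2)\ge\alpha^2$ for all $0<\alpha<V(x)$. Taking $(u,v)=(\alpha\one,x)$ gives $V(x^2)\le\alpha^2$ for all $\alpha>V(x)$.
\end{proof}

\begin{claim}\label{cl_strict}
If $y$ is positive, $y\le\one$, and $y\ne\one$, then $V(y)<1$.
\end{claim}

\begin{proof}
Otherwise $V(y)=1$. For $k\ge1$, let $z^{(k)}=\frac{k}{k+1}\,y^{2^k}$. By Claim \ref{cl_square}, $V(z^{(k)})=k/(k+1)$. The sequence converges to a vector $\bar z$ with a zero coordinate, so $S=\cmp\{\bar z,z^{(1)},z^{(2)},\dots\}$ is a problem. Every positive point of $S$ lies below some $z^{(k)}$. Therefore $V$ has no maximum on the positive points of $S$, which contradicts \eqref{eq_max} and $G(S)\ne\emptyset$.
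\end{proof}

If every admissible vector is a multiple of $\one$, then Lemma \ref{lem_order}(c) and \emph{weak Pareto} imply that $G(S)$ consists of the largest multiple of $\one$ in $S$. By \eqref{eq_FG}, $F=\FK$. Assume from now on that some admissible $r$ is not a multiple of $\one$.

\begin{claim}\label{cl_sub}
$V(yz)\le V(y)V(z)$ for all positive $y,z$.
\end{claim}

\begin{proof}
Since $G$ is homogeneous, we may rescale $r$ so that $V(r)=1$. By Claim \ref{cl_strict}, $r_i>1$ for some $i$. Suppose first that $V(y),V(z)<1$. For large $k$, the vectors $y'=y^{2^{-k}}$ and $z'=z^{2^{-k}}$ satisfy $y'_i,z'_i<r_i$. By Claim \ref{cl_square}, $V(y'),V(z')<1$. Claims \ref{cl_three} and \ref{cl_square} give $V(y'z')\le V(r^2)=1$, and hence $V(yz)\le1$. In general, apply this to $\theta y/V(y)$ and $\theta z/V(z)$, and let $\theta\uparrow1$.
\end{proof}

Define $I(u)=\log V(e^{u_1},\dots,e^{u_n})$ on $\R^n$. It is nondecreasing and satisfies $I(u+t\one)=I(u)+t$, so it is continuous. By Claims \ref{cl_square} and \ref{cl_sub}, $I(2u)=2I(u)$ and $I$ is subadditive. Thus $I$ is midpoint convex, and hence convex. Since $I(\mathbf 0)=0$, the ratio $I(tu)/t$ is nondecreasing in $t>0$. It is unchanged when $t$ is doubled, so it is constant.

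Consequently $I$ is finite and sublinear, and so $I(u)=\max_{w\in W}w\cdot u$ for a nonempty compact convex set $W\subset\R^n$. From $I(\one)=1$ and $I(-\one)=-1$, every $w\in W$ has $\sum_iw_i=1$. By Claim \ref{cl_strict}, $I(-\mathbf e_j)<0$ for every $j$, so $W\subset\Delta^\circ$. Thus $V=V_W$ on positive vectors. The function $V_W$ vanishes on the rest of $\R^n_+$, so \eqref{eq_max} and \eqref{eq_FG} give \eqref{eq_maxmax}.

On positive vectors, $V_W$ is strictly increasing in each coordinate. Solutions of type (ii) therefore satisfy \emph{strong Pareto}. By \eqref{eq_example}, $\FK$ does not, so the two cases are exclusive.

For the converse, $\FK$ clearly satisfies the first four axioms. If $\alpha b(S)\in S$ and $\beta b(T)\in T$, then $\alpha\beta\, b(ST)\in ST$. Hence it satisfies even \emph{strong combination improvement}.

The lexicographic selection from \eqref{eq_maxmax} is well defined because $V_W$ is continuous on $\R^n_+$. It satisfies \emph{strong Pareto}, \emph{strict individual rationality}, and \emph{scale invariance}. On $\BE$ it maximizes one fixed linear order, so it satisfies \emph{weak IIA}. Finally, let it choose $x$ in $S\in\BE$. For $y,z\in S$,
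\[
V_W(yz)\le V_W(y)V_W(z)\le V_W(x)^2=V_W(x^2).
\]
If $V_W(yz)=V_W(x^2)$, then $y$ and $z$ both maximize $V_W$ on $S$, and so $yz$ is lexicographically at most $x^2$. Hence $x^2$ is chosen in $S^*$. \qed

\subsection{Proof of Corollary \ref{cor_ks}}

Example \eqref{eq_example} shows that $\FK$ satisfies \emph{nontrivial improvement}. Let $F\ne\FK$ satisfy the five axioms, and take $G$ and $W$ from the preceding proof. Since $F=G$ on $\BE$, the following claim shows that $F$ violates \emph{nontrivial improvement}.

\begin{claim}\label{cl_tie}
If $x,y\in G(S)$, then $V_W(xy)=V_W(x)V_W(y)$, and $xy$ is Pareto optimal in $S^*$.
\end{claim}

\begin{proof}
The equality is clear if $x=y$. Otherwise, since $V_W(x)=V_W(y)$, neither vector dominates the other. Then $xy$ is Pareto optimal in $\gen{x,y}^*=\gen{x^2,xy,y^2}$. By \emph{IIA} and Lemma \ref{lem_order}(d), it is chosen there. So $V_W(xy)\ge V_W(x^2)=V_W(x)V_W(y)$, and the reverse inequality always holds. For $u,v\in S$, it follows that $V_W(uv)\le V_W(u)V_W(v)\le V_W(xy)$. Thus $xy$ maximizes $V_W$ on $S^*$ and is Pareto optimal.
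\end{proof}

\subsection{Proof of Proposition \ref{prop_two}}

The listed solutions satisfy the axioms. For weighted Nash solutions, \emph{combination improvement} follows from $P_w(xy)=P_w(x)P_w(y)$, and the remaining checks are standard. For necessity, we use a lemma that does not assume \emph{strict individual rationality}.

\begin{lem}\label{lem_anon}
Let $G$ be as in Lemma \ref{lem_reduce}. If $G$ satisfies \emph{anonymity} and every positive vector is admissible, then $G$ is the Nash solution.
\end{lem}

\begin{proof}
Let $x$ be positive, let $u=x^{1/2}$, and let $S$ be generated by all permutations of $u$. By \emph{anonymity}, $G(S)$ meets $\gen{u^\sigma}$ for every permutation $\sigma$. By Lemma \ref{lem_order}(c), every $u^\sigma$ is chosen. Let $\pi$ transpose $i$ and $j$. Both $u^2$ and $uu^\pi$ maximize the product of the coordinates on $S^*$, so both are Pareto optimal. By Lemma \ref{lem_order}(d) and (a), $x\sim uu^\pi$.

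The vector $uu^\pi$ is $x$ with both $x_i$ and $x_j$ replaced by $\sqrt{x_ix_j}$. Thus changing two coordinates while preserving their product preserves the indifference class. Any two positive vectors with the same product of coordinates are joined by at most $n-1$ such changes. With Lemma \ref{lem_order}(b), this shows that $\prod_ix_i$ represents $\succsim$.

Now let $S$ be any problem, and suppose that $x\in G(S)$ has a zero coordinate. Take a positive $y\in S$, and then $x'\gg x$ with $\prod_ix'_i<\prod_iy_i$. The set $G(\gen{x',y})$ misses $\gen{x'}$, so it lies in $\gen y$ and omits $x$. By \emph{IIA}, $x\notin G(\gen{x,y})$. This contradicts \emph{IIA} for $\gen{x,y}\subset S$. Hence $G$ chooses only positive points, and Lemma \ref{lem_order}(a) and (c) complete the proof.
\end{proof}

Let $F\ne\FK$ satisfy the five axioms, with $G$ and $W$ as above. Every positive $x$ is the unique maximizer of $V_W$ on $\gen x$, and is therefore admissible. Part (a) follows from Lemma \ref{lem_anon} and \eqref{eq_FG}.

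For (b), let $x,y$ be positive with $V_W(x)=V_W(y)$. For $\alpha>1$, $G(\gen{\alpha x,y})=\{\alpha x\}$. By \emph{continuity}, $x\in G(\gen{x,y})$, and likewise $y\in G(\gen{x,y})$. Thus $V_W$ represents $\succsim$. By Lemma \ref{lem_order}(a) and (c), $G(S)$ is the set of all maximizers of $V_W$ on $S$.

Moreover, Claim \ref{cl_tie} gives $V_W(xy)=V_W(x)V_W(y)$ for such $x,y$. By homogeneity, this extends to all positive $x,y$. Hence $I(u)+I(-u)=0$ for all $u$, so $W$ is a singleton $\{w\}$. By \eqref{eq_FG}, $F=F^w$. \qed

\subsection{Proof of Proposition \ref{prop_nash}}

The Nash solution satisfies the axioms. Conversely, let $F$ satisfy them. For positive $x$, let $S(x)\in\BE$ be generated by the permutations of $x$. These are its only Pareto optimal points. By \emph{intermediate Pareto} and \emph{anonymity}, all of them belong to $F(S(x))$.

We show that $F(T)$ contains no point on an axis. By \emph{scale invariance}, assume $b(T)=\one$. Choose $a\in(0,1)$ such that $a\one\ll t$ for some $t\in T$. Let $x=(1,a,\dots,a)$, let $\pi$ transpose players 1 and 2, and put $y=xx^\pi\le a\one$. The vector $y$ maximizes the product of the coordinates on $S(x)^*$, so it is Pareto optimal there. By \emph{combination improvement}, $y\in F(S(x)^*)$.

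The problem $U=\gen{y,\mathbf e_1,\dots,\mathbf e_n}\in\BE$ is contained in both $S(x)^*$ and $T$. By \emph{weak IIA}, $y\in F(U)$. If $F(T)$ contained a point on an axis, then it would meet $U$, and \emph{weak IIA} would give $y\in F(T)$. This is impossible because $y\ll t$.

Thus Lemma \ref{lem_reduce} applies. Every positive $x$ is admissible, since $x\in G(S(x))$. Lemma \ref{lem_anon} and \eqref{eq_FG} give the result. \qed

\subsection{Proof of Theorem \ref{thm_noiia}}

The if part is immediate. For existence, let $f(S)$ be the lexicographically largest point of $F^w(S)$. Since $F^w(ST)=F^w(S)F^w(T)$, we have $f(ST)=f(S)f(T)$.

Now let $f$ satisfy the three axioms. For positive $a$, \emph{strong Pareto} gives $f(\gen a)=a$. Since $\gen aS=aS$, we get $f(aS)\ge af(S)$. The same inequality for $a^{-1}$ and $aS$ shows that $f$ satisfies \emph{scale invariance}.

For $S\in\B$ and $\nu\in\Delta$, let $h_S(\nu)=\max_{x\in S}P_\nu(x)$, and define
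\[
\widehat S=\{x\in\R^n_+\mid P_\nu(x)\le h_S(\nu)\text{ for all }\nu\in\Delta\}.
\]
Then $\widehat S$ is a problem, contains $S$, and is closed under weighted geometric means. Also, $h_{\widehat S}=h_S$ and $h_{ST}=h_Sh_T$.

The next claim adapts the classical identity $A+n\operatorname{conv}A=(n+1)\operatorname{conv}A$ in $\R^n$ (see \citealp{schneider}). We give the details because of zero coordinates.

\begin{claim}\label{cl_hull}
$f(S)\le f(\widehat S)$ for all $S\in\B$.
\end{claim}

\begin{proof}
Put $C=\widehat S$. Closure under geometric means gives $C^mC=C^{m+1}$. As $f(C)^m$ is Pareto optimal in $C^m$, induction gives $f(C^m)=f(C)^m$. It is enough to prove
\begin{equation}\label{eq_absorb}
SC^n=C^{n+1},
\end{equation}
because then $f(C)^{n+1}\ge f(S)f(C)^n$, and $f(C)$ is positive.

The inclusion $\subset$ is clear. For the other, take a nonzero $u\in C$ with support $J$. Write $\log x_J=(\log x_j)_{j\in J}$, and let
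\[
A=\{\log x_J\mid x\in S\text{ has support }J\}\subset\R^J.
\]
This set is nonempty, bounded above, and closed under decreasing coordinates.

Suppose that $\log u_J$ is outside the closed convex hull of $A$. Then $\nu\cdot\log u_J>\sup_{a\in A}\nu\cdot a$ for some $\nu\in\R^J$, which must be nonnegative. Since $A$ is bounded above, the inequality survives adding a small positive constant to all coordinates of $\nu$. After normalizing, we may regard $\nu$ as an element of $\Delta$ with support $J$. As $S=\cmp S$, the supremum equals $\log h_S(\nu)$. This contradicts $u\in C$.

By Carath\'eodory's theorem, $u$ is therefore a limit of points $v=\prod_{k=0}^n(x^{(k)})^{\lambda_k}$, where each $x^{(k)}\in S$ has support $J$, $\lambda_k\ge0$, and $\sum_k\lambda_k=1$. We may assume $\lambda_0\ge1/(n+1)$. Then $v^{n+1}=x^{(0)}c^n$, where $c\in C$ is the geometric mean of the $x^{(k)}$ with weight $((n+1)\lambda_0-1)/n$ for $k=0$ and weights $(n+1)\lambda_k/n$ for $k\ge1$. Since $SC^n$ is compact, $u^{n+1}\in SC^n$. This proves \eqref{eq_absorb}.
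\end{proof}

Following \citet{kalai}, we read the weights from the simplex. Let $D=\cmp\Delta$ and $w=f(D)$. By \emph{strong Pareto} and \emph{strict individual rationality}, $w\in\Delta^\circ$.

\begin{claim}\label{cl_pair}
If $q$ is positive and $P_w(q)<1$, then $f(\gen{\one,q})=\one$.
\end{claim}

\begin{proof}
Otherwise $f(\gen{\one,q})=q$. Put $p=q^{-1}$ and $Q=\gen{\one,p}$. Then $P_w(p)>1$, and $f(Q)=\one$ by \emph{scale invariance}. By \emph{strong Pareto}, $p_j<1$ for some $j$. Choose $m$ with $p_j^m<w_j$. Let $T=DQ\cdots Q$, with $m$ factors $Q$. Then $f(T)\ge w$.

Consider the compact set
\[
X=\{\nu\mid\nu\in\Delta,\ P_\nu(p)\le1\}\ \cup\ \{p^m\nu\mid\nu\in\Delta,\ P_\nu(p)\ge1\}\ \subset\ T,
\]
and the problem $E=\cmp X$. By the weighted AM--GM inequality, $\nu$ maximizes $P_\nu$ on $D$. Hence $h_T(\nu)=P_\nu(\nu)\max\{1,P_\nu(p)\}^m$, and any point of $X$ indexed by $\nu$ maximizes $P_\nu$ on $T$. It follows that $h_E=h_T$ and $\widehat E=\widehat T$.

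The point $f(E)$ belongs to $X$ and is positive, so it is indexed by some $\nu\in\Delta^\circ$. It maximizes $P_\nu$ on $\widehat E$, and is therefore Pareto optimal in $\widehat E$. By Claim \ref{cl_hull},
\[
f(E)=f(\widehat E)=f(\widehat T)\ge f(T)\ge w.
\]
By the choice of $m$, $f(E)$ is not of the form $p^m\nu$. So $f(E)=\nu\in\Delta$ with $P_\nu(p)\le1$. But $\nu\ge w$ forces $\nu=w$, which contradicts $P_w(p)>1$.
\end{proof}

\begin{claim}\label{cl_all}
$f(S)\in F^w(S)$ for all $S\in\B$.
\end{claim}

\begin{proof}
By \emph{scale invariance}, assume $\one\in F^w(S)$, so that $h_S(w)=1$. Let $x=f(S)$. Since $x$ and $w$ are positive, $Z=\{z\ge x\mid P_w(z)\le1\}$ is compact. Choose $M>1$ such that $S\cup Z\subset H=[0,M)^n$.

Fix $\theta\in(0,1)$, and let $Y=\{u\in[0,M]^n\mid P_w(u)=\theta\}$. Then $\log Y$ is a compact subset of the hyperplane $\{v\mid w\cdot v=\log\theta\}$. Enclose it in the relative interior of a simplex in that hyperplane, with vertices $\log q^{(1)},\dots,\log q^{(n)}$. Thus $P_w(q^{(k)})=\theta$, no $q^{(k)}$ lies in $H$, and every point of $Y$ is a weighted geometric mean of the $q^{(k)}$. Define
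\[
T=S\,\gen{\one,q^{(1)}}\cdots\gen{\one,q^{(n)}},\qquad
X=\{u\in S\mid P_w(u)\ge\theta\}\cup(T\setminus H).
\]
The set $X$ is compact and contains $\one$, so $E=\cmp X$ is a problem, and $E\subset T$. By Claim \ref{cl_pair}, $f(T)\ge x$.

We show that $\widehat E=\widehat T$. Each $q^{(k)}$ lies in $T\setminus H$, so $Y\subset\widehat E$. Let $u\in T\setminus X$. Then $u\in H$. Moreover, $P_w(u)\le\theta$: either $u\in S$ and $P_w(u)<\theta$, or $u$ lies below the product of a point of $S$ and one or more of the $q^{(k)}$. Since $P_w(M\one)>\theta$, the segment from $u$ to $M\one$ meets $Y$, and so $u\in\widehat E$. Thus $E\subset T\subset\widehat E$, which gives $\widehat E=\widehat T$.

Let $z_\theta=f(\widehat T)$ and $u_\theta=f(E)$. By Claim \ref{cl_hull}, $z_\theta\ge f(T)\ge x$ and $z_\theta\ge u_\theta$. Also $P_w(z_\theta)\le h_T(w)=1$. Hence $z_\theta\in Z\subset H$, and so $u_\theta\in H$. By \emph{strong Pareto}, $u_\theta\in X$. Therefore $u_\theta\in S$ and $P_w(u_\theta)\ge\theta$.

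Let $\theta\uparrow1$ along a sequence for which $u_\theta\to u\in S$ and $z_\theta\to z\in Z$. Then $u\le z$ and $P_w(u)=1\ge P_w(z)$, so $u=z\ge x$. By \emph{strong Pareto}, $x=u\in F^w(S)$.
\end{proof}

Finally, by Claim \ref{cl_all}, $f(S)f(T)$ maximizes $P_w$ on $ST$, and is therefore Pareto optimal. Since $f(ST)\ge f(S)f(T)$, equality holds. \qed

\end{document}
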